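\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent\textit{Proof: }}{\hfill\QED\par}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\LARGE\bf Prescribed Performance Time-Varying Convex Optimization
at Optimal Speed, without Curvature or Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A first-order feedback is constructed that keeps the objective gap and
every constraint violation of a time-varying convex program below a
chosen performance function. The program only has to be smooth and to
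have a nonempty feasible set inside a known ball. Neither strong
convexity nor a constraint qualification is assumed, so the optimizer
and the optimal value may jump. The speed that such a guarantee requires
is then determined up to a constant factor. For accuracy $\eps$ and
Slater margin $\delta\geq0$, the least speed cap that works in every
dimension has order $\eps^{-1}\sqrt{\log(1/(\delta+\eps))}$. The
feedback attains this order. No deterministic algorithm that observes
the objective along its own trajectory can improve it, even in time
average. With full knowledge of the data the order is $\eps^{-1}$.
Finally, for a fixed analytic family of programs driven by a smooth
signal, the integrated squared speed is shown to grow only like the
first power of the speed bound.
\end{abstract}

\section{Introduction}
Prescribed performance control \cite{bechlioulis} and funnel control
\cite{ilchmann} confine an error to an envelope selected in advance.
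Gkesoulis et al.\ \cite{source} apply this principle to the optimality
errors of a fixed, strongly convex program that satisfies Slater's
condition. They compare methods by simulation, under a common violation
allowance and a cap on the speed. The cap is essential, because a flow
for a fixed problem can be made faster by rescaling time. However, their
analysis does not say how much speed or effort a given accuracy needs.
It also excludes moving data and linear costs, both of which are common
in the allocation and dispatch applications that they propose.

For moving data, prediction--correction methods \cite{fazlyab} assume
strong convexity and Slater's condition, and use Hessians and time
derivatives. Lipschitz bounds on the motion of the optimizer rest on
further constraint qualifications \cite{subotic,mestres}. Missing
curvature has been handled by regularization \cite{bernstein,madden} and
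by measuring the error in function value \cite{kamijima}. These results
bound tracking errors, but they do not enforce a chosen envelope for a
constrained program whose solutions jump or whose multipliers do not
exist.

The cost of motion has been studied for convex body chasing
\cite{friedman,sellke}, where each request is revealed in full, for
dynamic regret on a fixed feasible set \cite{patel}, and for gradient
flow on a fixed function \cite{gupta}. These works do not identify the
speed needed to remain accurate at every instant using local
information.

This paper determines that speed and gives a feedback that attains it.
There are three contributions.
\begin{itemize}
\item An explicit first-order algorithm enforces prescribed bounds on
the objective gap and the violations for every smooth, feasible,
bounded, time-varying convex program. It needs no bound on the drift or
on the multipliers.
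\item Its speed bound is proved optimal, including the logarithmic
factor. In particular, the complete loss of strict feasibility raises
the required speed only by a factor of order $\sqrt{\log(1/\eps)}$.
\item Primal effort of order $\eps^{-2}$ is shown to be unavoidable in
high dimension, even for data affine in time and known in advance. With
a Slater margin, the effort falls to the optimal order $\eps^{-1}$ if
the constraint gradients do not depend on time, or if the program stays
in a fixed analytic family.
\end{itemize}
The problem and the algorithm occupy
Sections~\ref{sec:problem}--\ref{sec:design}. The three contributions
are proved in Sections~\ref{sec:analysis}--\ref{sec:effort} and compared
in Section~\ref{sec:examples}.

\noindent\textit{Notation:}
Write $u_+:=\max\{u,0\}$ and use $\norm\cdot$ for the Euclidean norm.
The operators $\nabla$ and $\nabla^2$ act on $x$. The symbol
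$\partial_t$ is the partial time derivative, and a dot is the total
derivative along a curve. The closed ball of radius $2$ about the origin
is $\mathcal B$.

\section{Problem formulation}\label{sec:problem}
For $t\geq0$, the program under study is
\begin{equation}\label{eq:problem}
 \begin{aligned}
 \underset{x\in\R^n}{\operatorname{minimize}}\quad & f(t,x)\\
 \text{subject to}\quad &g_i(t,x)\leq0,\quad i=1,\ldots,m,
 \end{aligned}
\end{equation}
where $g_1(t,x):=\norm x^2-1$. This first constraint fixes the unit of
length. Any known ball that contains an optimizer at all times can be
scaled to this form and added without changing the optimal value.
\begin{assumption}\label{ass:convex}
All of $f,g_1,\ldots,g_m$ are $C^2$ in $(t,x)$ and convex in $x$.
\end{assumption}
\begin{assumption}\label{ass:feasible}
For some $\delta\geq0$ and every $t$, there is a point $x_s$ with
$g_i(t,x_s)\leq-\delta$ for all $i$.
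\end{assumption}
\begin{assumption}\label{ass:drift}
On $[0,\infty)\times\mathcal B$, the quantities $|\partial_tg_i|$,
$\norm{\partial_t\nabla g_i}$, and $\norm{\partial_t\nabla f}$ are at
most $M>0$. Also $f(t,x)-f(t,y)\leq F$ for $x,y\in\mathcal B$.
\end{assumption}
The value $\delta=0$ is allowed, and Assumption~\ref{ass:feasible} is
then mere feasibility. On bounded time intervals,
Assumption~\ref{ass:drift} follows from Assumption~\ref{ass:convex}.
The optimal value $f^\star(t)$ is attained, but it can be discontinuous
(Section~\ref{sec:examples}).

\section{Prescribed performance specifications}
A performance function is a nonincreasing
$\rho\in C^1([0,\infty),(0,\infty))$ with
$\ell:=\sup_t|\dot\rho(t)|<\infty$. It may tend to zero. The task is to
ensure, for all $t\geq0$ and all $i$,
\begin{equation}\label{eq:spec}
 f(t,x(t))-f^\star(t)<\rho(t),\quad g_i(t,x(t))<\rho(t).
\end{equation}
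Unequal tolerances are obtained by placing positive weights on
$f,g_2,\ldots,g_m$.

A locally absolutely continuous curve is called \emph{$\eps$-accurate}
if the left sides in \eqref{eq:spec} never exceed $\eps$. As in
\cite{source}, its cost is measured by the peak speed
$\sup_t\norm{\dot x(t)}$ and by the primal effort
\[
 E_x(T):=\int_0^T\norm{\dot x(t)}^2dt .
\]

\section{Primal--dual algorithm}\label{sec:design}
Choose $k\geq3$ and $c\in(0,3/4]$. Add the same quadratic to the
objective and to each constraint:
\[
 \tilde f:=f+\tfrac\rho4\norm x^2,\qquad
 \tilde g_i:=g_i+\tfrac\rho4\norm x^2 .
\]
Set $\xi_i:=2\tilde g_i/\rho-1$. Where all $\xi_i<1$, define
\begin{equation}\label{eq:multipliers}
 \begin{aligned}
 \lambda_i&:=\psi(\xi_i),\qquad
 \psi(\xi):=\Big(\frac{\xi_+}{1-\xi}\Big)^k,\\
 r&:=\nabla\tilde f+\sum_i\lambda_i\nabla\tilde g_i .
 \end{aligned}
\end{equation}
The decision is updated by the funnel law
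\begin{equation}\label{eq:controller}
 \dot x=-\frac{r}{c^2\rho^2-\norm r^2}.
\end{equation}
A state is \emph{admissible} if $\xi_i<1$ for all $i$ and
$\norm r<c\rho$. If $\rho(0)$ is large enough, the origin is admissible
at $t=0$. For $c=3/4$, so is the whole unit ball.

The update uses only the current values of $g_i$, $\nabla g_i$, and
$\nabla f$. Regularizing the constraints is a device from proximal
methods \cite{boob}. Here it makes the curvature of the Lagrangian grow
in proportion to the multipliers, as the drift does. The size of the
multipliers therefore nearly cancels from the speed estimate, and the
exponent $k$ controls what remains.

\section{Performance analysis}\label{sec:analysis}
The first theorem establishes \eqref{eq:spec} together with a speed
bound that does not involve the dimension.
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:feasible} hold and let $x(0)$
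be admissible.
\begin{enumerate}
\item The solution of \eqref{eq:controller} is unique, exists and is
admissible for all $t\geq0$, and satisfies \eqref{eq:spec}.
\item Under Assumption~\ref{ass:drift}, set $B:=M+\ell$ and
\[
 \Lambda(t):=m+4+\frac{4F}{\delta+\rho(t)},\quad
 \kappa(t):=k\Lambda(t)^{1/k}.
\]
Then, for all $t\geq0$,
\begin{equation}\label{eq:speed}
 \rho(t)\norm{\dot x(t)}\leq
 \max\big\{\rho(0)\norm{\dot x(0)},\,5B\sqrt{\kappa(t)}\big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Certificate and multiplier bound.}
The vector field is $C^1$ on the open set of admissible states, so a
unique maximal solution exists. It suffices to argue on a bounded time
interval, where Assumption~\ref{ass:drift} holds. The inequality
$\xi_i<1$ gives $g_i<\rho$, and $\xi_1<1$ gives $\norm x<2$.

Suppose that $g_i(t,y)\leq-d\leq0$ for all $i$, so that $\norm y\leq1$.
With $\lambda$ frozen, the function
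$\mathcal L:=\tilde f+\sum_i\lambda_i\tilde g_i$ is
$\rho/2$-strongly convex and has gradient $r$ at $x$. Hence
$\mathcal L(x)-\mathcal L(y)\leq\norm r^2/\rho\leq9\rho/16$.
If $\lambda_i>0$, then $\tilde g_i(x)>\rho/2$, whereas
$\tilde g_i(y)\leq\rho/4-d$. It follows that
\begin{equation}\label{eq:certificate}
 f(t,x)-f(t,y)+\big(d+\tfrac\rho4\big)\sum_i\lambda_i
 \leq\tfrac{13}{16}\rho .
\end{equation}
Taking an optimizer for $y$ and $d=0$ proves \eqref{eq:spec} at every
admissible state. Taking $y=x_s$ and $d=\delta$ gives
\begin{equation}\label{eq:N}
 N:=1+\sum_i\lambda_i\leq5+\frac{4F}{\delta+\rho}\leq\Lambda .
\end{equation}

\emph{Slope of the multiplier law.}
Differentiation gives
$\psi'(\xi_i)=k(2\lambda_i+\lambda_i^{1+1/k}+\lambda_i^{1-1/k})$.
We have $\sum_i\lambda_i^{1+1/k}\leq N^{1+1/k}$, and H\"older's
inequality gives $\sum_i\lambda_i^{1-1/k}\leq m^{1/k}N$. Since
$m,N\leq\Lambda$,
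\begin{equation}\label{eq:slope}
 \sum_i\psi'(\xi_i)\leq4\kappa N .
\end{equation}

\emph{Residual derivative.}
Write $\dot r=H\dot x+b+\sum_i\dot\lambda_i\nabla\tilde g_i$, where
\begin{align*}
 H&:=\nabla^2\tilde f+\textstyle\sum_i\lambda_i\nabla^2\tilde g_i,\\
 b&:=\partial_t\nabla\tilde f
     +\textstyle\sum_i\lambda_i\partial_t\nabla\tilde g_i .
\end{align*}
Then $H\succeq\frac\rho2NI$ and $\norm b\leq BN$. The definition of
$\xi_i$ yields
\[
 \nabla\tilde g_i^\top\dot x=\tfrac\rho2\dot\xi_i-d_i,\qquad
 d_i:=\partial_tg_i-\dot\rho\,g_i/\rho .
\]
Using $\dot\lambda_i=\psi'(\xi_i)\dot\xi_i$, we obtain
\begin{equation}\label{eq:identity}
 \begin{aligned}
 -\dot x^\top\dot r={}&-\dot x^\top H\dot x-b^\top\dot x\\
 &-\tfrac\rho2\sum_i\psi'(\xi_i)\dot\xi_i^2+\sum_i\dot\lambda_id_i .
 \end{aligned}
\end{equation}
Only indices with $\xi_i>0$ contribute to the sums. For them
$-1/2<g_i/\rho<1$, so $|d_i|\leq B$ and
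$d_i\dot\xi_i-\frac\rho2\dot\xi_i^2\leq B^2/(2\rho)$. With
$v:=\rho\norm{\dot x}$, \eqref{eq:slope} now gives
\begin{equation}\label{eq:key}
 -\dot x^\top\dot r\leq\frac{N}{2\rho}
 \big(-v^2+2Bv+4\kappa B^2\big).
\end{equation}
This pointwise estimate holds for any velocity $\dot x$, since
\eqref{eq:controller} has not been used.

\emph{Speed bound and continuation.}
Let $\zeta:=\norm r/(c\rho)$ and $V:=-\frac12\log(1-\zeta^2)$. Along
\eqref{eq:controller},
\[
 \dot V=-\dot x^\top\dot r+\frac{\dot\rho}{\rho}\dot x^\top r
 \leq\frac{N}{2\rho}\big(-v^2+4Bv+4\kappa B^2\big).
\]
Because $\kappa\geq1$, the right side is negative when
$v\geq5B\sqrt\kappa$. Moreover, $v=\zeta/(c(1-\zeta^2))$ is a strictly
increasing function of $V$, and $\kappa$ is nondecreasing in time. This
proves \eqref{eq:speed} on the interval of existence. On a bounded
interval, \eqref{eq:speed} keeps $\zeta$ away from $1$, and \eqref{eq:N}
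keeps each $\xi_i$ away from $1$. The solution thus stays in a compact
set of admissible states and is global.
\end{proof}
\begin{remark}\label{rem:tuning}
If $\rho\geq\eps>0$, choose
\begin{equation}\label{eq:k}
 k=k_\eps:=3+\log\Big(m+\frac1{\delta+\eps}\Big).
\end{equation}
Since $\Lambda\leq(5+4F)(m+1/(\delta+\eps))$, this gives
$\kappa\leq e(5+4F)^{1/3}k_\eps$. Apart from the initial term, the speed
is then $O(\sqrt{k_\eps}/\rho(t))$. If no margin is known, use
$\delta=0$.
\end{remark}
\begin{remark}
If $\delta>0$, the optimal multipliers sum to at most $F/\delta$. If $f$
is also $\mu$-strongly convex, minimality of the Lagrangian at the
optimizer $x^\star(t)$ and \eqref{eq:spec} give
$\frac\mu2\norm{x(t)-x^\star(t)}^2<(1+F/\delta)\rho(t)$. Thus a distance
bound like that of \cite{source} can be prescribed for a moving
optimizer.
\end{remark}

\section{Optimality of the speed bound}\label{sec:lower}
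Let $\mathcal C_\delta$ consist of the problems, in all dimensions, that
have $m=2$ and satisfy Assumptions~\ref{ass:convex}--\ref{ass:drift}
with margin $\delta$ and $M=F=C_0$. Here $C_0$ is a sufficiently large
absolute constant. To exclude an initial transient, require also
$\nabla f(0,0)=0$ and $g_2(0,0)\leq0$.

An algorithm assigns to each such problem a curve with $x(0)=0$. It is
\emph{local} if it has the following property. Let $x$ be its curve for
one problem, and let $O$ be an open set containing $x([0,\tau])$. If a
second problem has the same constraints, and the two objectives agree on
$[0,\infty)\times O$, then the two curves agree on $[0,\tau]$. A local
algorithm may use unlimited memory, derivatives of any order, and the
entire future of the constraints. By uniqueness of solutions,
\eqref{eq:controller} is local.

\begin{theorem}\label{thm:lower}
Let $\eps>0$, $\delta\geq0$, and $\delta+\eps\leq1/100$, and set
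\[
 U:=\frac1\eps\sqrt{\log\frac1{\delta+\eps}} .
\]
The following hold with absolute constants $c_1,C_1>0$.
\begin{enumerate}
\item With $\rho\equiv\eps$ and $k=k_\eps$, algorithm
\eqref{eq:controller} is $\eps$-accurate on $\mathcal C_\delta$ and
satisfies $\norm{\dot x(t)}\leq C_1U$ for all $t$.
\item Every local algorithm that is $\eps$-accurate on
$\mathcal C_\delta$ has $\int_0^1\norm{\dot x}dt\geq c_1U$ on some
problem in $\mathcal C_\delta$ with a time-independent objective and
$n=O(\eps^{-1}\log(1/\eps))$.
\end{enumerate}
Hence the minimax peak speed has order $U$, and the minimax effort
$E_x(1)$ has order $U^2$.
\end{theorem}
The construction uses the resisting oracle of Nemirovski and Yudin
\cite{nemirovski}, local smoothing as in \cite{guzman}, and the
orthogonal steps of \cite{friedman}. Geometrically separated scales
produce a square root of a logarithm for gradient flow in \cite{gupta}.
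The additional element here is a moving constraint that makes the
algorithm pay this cost $1/\eps$ times and prevents it from exploring
ahead.

\begin{proof}
On $\mathcal C_\delta$ we have $\lambda(0)=0$ and $r(0)=0$, so item~1
follows from Theorem~\ref{thm:main} and Remark~\ref{rem:tuning}. The
last assertion follows from the two items and Cauchy--Schwarz. For
item~2, use $g_1=\norm x^2/4-1$. Rescaling $x$ at the end changes
lengths and derivative bounds by absolute factors.

\emph{Constraints.}
Let $J:=\lfloor1/\eps\rfloor$. Let $K\geq1$ be the largest integer such
that, with $a:=K^{-1/2}$,
\begin{equation}\label{eq:K}
 a\,10^{-K-1}\geq\delta+\eps .
\end{equation}
Then $K$ has order $\log(1/(\delta+\eps))$, and it suffices to force
length $J\sqrt K/2$. Write $x=(u,y,s)$ with
$u=(\alpha_j,\beta_j)_{j=1}^J\in\R^{2J}$, $y\in\R^{6JK+1}$, and
$s\in\R$.

Divide $[0,1]$ into $J$ equal stages. In stage $j$, a point
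$\gamma(t)\in\R^{2J}$ moves in the $(\alpha_j,\beta_j)$ plane along the
three legs
\[
 (0,0)\to(1,0)\to(1,1)\to(0,0).
\]
It comes smoothly to rest at each vertex, so that $\gamma\in C^2$ and
$\norm{\dot\gamma}=O(J)$. Set $\gamma=0$ for $t\geq1$, and
\[
 g_2(t,x):=300\,\eps\norm{u-\gamma(t)}^2-\delta s .
\]
The point $(\gamma(t),0,1)$ has margin $\delta$. Since $\eps J\leq1$,
the drift bounds hold with an absolute constant.

\emph{Objectives.}
Enumerate the pairs $(j,i)$, with $1\leq j\leq J$ and $1\leq i\leq K$,
lexicographically by $l=1,\ldots,JK$. For orthonormal vectors $\nu_l$
chosen below, define
\begin{align*}
 h_l(x)&:=10^{-i}\big(a(2\alpha_j-1)-\nu_l^\top y\big),\\
 \phi_0(x)&:=\max_j(\alpha_j-\beta_j-0.1)_+,\\
 \phi_l&:=\max\{\phi_{l-1},h_l\},\\
 \hat f_l&:=\theta\phi_l+(s-\eps)_+,\qquad
 \theta:=\eps/(\delta+\eps).
\end{align*}
Each $\phi_l$ is $2$-Lipschitz and each $h_l$ is $1$-Lipschitz. For
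$0\leq l\leq JK$, let $f_l$ be the convolution of $\hat f_l$ with a
smooth probability density supported in the ball of radius
$\eta:=\eps/7$. Then $f_l$ is smooth, convex, and $3$-Lipschitz. It
vanishes near the origin, and $|f_l-\hat f_l|\leq\eps/2$. Each $f_l$
therefore defines a problem in $\mathcal C_\delta$. Let $x_l(\cdot)$ be
the algorithm's curve for it.

\emph{Consequences of accuracy.}
For every point $z$ feasible at time $t$, accuracy gives
$\hat f_l(x_l(t))\leq\hat f_l(z)+2\eps$. At $z=(\gamma(t),0,0)$ we have
$\hat f_l(z)\leq\theta$. Along $x_l$, this gives $s\leq\theta+3\eps$ and
hence $\delta s\leq2\eps$. Since $g_2\leq\eps$,
\begin{equation}\label{eq:tube}
 \norm{u(t)-\gamma(t)}\leq0.1 .
\end{equation}
At the end of the second leg of stage $j$, take instead
$z=(\gamma(t),a\sum\nu_{l'},0)$, summed over the indices $l'\leq l$ that
belong to stage $j$. Then $\norm z^2\leq3$, $z$ is feasible, and
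$\hat f_l(z)=0$. At that time,
\begin{equation}\label{eq:deadline}
 \phi_l(x_l(t))\leq2\eps/\theta\leq2a\,10^{-K-1}.
\end{equation}

\emph{Hiding the next direction.}
Suppose that $\nu_1,\ldots,\nu_{l-1}$ have been chosen, and let $l$
correspond to $(j,i)$. If $x_{l-1}$ has length at least $J\sqrt K/2$ on
$[0,1]$, the proof is complete. Otherwise this arc lies within $a/10$ of
a set of at most $5JK+1$ points. Choose a unit vector $\nu_l$ orthogonal
to their $y$ components and to the earlier vectors. These are at most
$6JK$ linear conditions. Along $x_{l-1}$, on $[0,1]$,
\begin{equation}\label{eq:hidden}
 |\nu_l^\top y|\leq0.1a .
\end{equation}

Let $\tau_l$ be the first time on the second leg of stage $j$ at which
$\phi_{l-1}(x_{l-1}(t))\leq2a\,10^{-i}$. It exists by
\eqref{eq:deadline}. It is not the start of that leg, where
$\phi_0\geq0.7$ by \eqref{eq:tube}. We claim that, along $x_{l-1}$ on
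$[0,\tau_l]$,
\begin{equation}\label{eq:margin}
 \phi_{l-1}-h_l\geq0.1a\,10^{-i}\geq\eps .
\end{equation}
If $\alpha_j\leq0.4$, then $h_l\leq-0.1a\,10^{-i}$ by
\eqref{eq:hidden}, while $\phi_{l-1}\geq0$. By \eqref{eq:tube}, this
covers all times before stage $j$. At all times $\alpha_j\leq1.1$, so
$h_l\leq1.3a\,10^{-i}\leq0.13$. On the first leg $\beta_j\leq0.1$, so
$\alpha_j>0.4$ implies $\phi_0>0.2$. On the second leg,
$\phi_{l-1}\geq2a\,10^{-i}$ up to $\tau_l$. These cases and \eqref{eq:K}
prove \eqref{eq:margin}.

The function $\phi_{l-1}-h_l$ is $3$-Lipschitz and $6\eta<\eps$. Thus
$\phi_l=\phi_{l-1}$ within distance $2\eta$ of $x_{l-1}([0,\tau_l])$,
and $f_l=f_{l-1}$ within distance $\eta$. Locality gives
\begin{equation}\label{eq:agree}
 x_l=x_{l-1}\quad\text{on }[0,\tau_l].
\end{equation}

\emph{Distance travelled.}
Let $\tau_l'$ be the first time on the same leg at which
$\phi_l(x_l(t))\leq2a\,10^{-i-1}$. It exists by \eqref{eq:deadline} and
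exceeds $\tau_l$ by \eqref{eq:agree}. At $x_l(\tau_l')$ we have
$\alpha_j\geq0.9$ and $h_l\leq\phi_l$, so $\nu_l^\top y\geq0.6a$.
Together with \eqref{eq:hidden} and \eqref{eq:agree}, this gives
$\norm{x_l(\tau_l')-x_l(\tau_l)}\geq a/2$.

If $i<K$, then $\tau_{l+1}=\tau_l'$. Otherwise $\tau_{l+1}$, when
defined, lies in a later stage. The intervals $[\tau_l,\tau_l']$
therefore do not overlap, and \eqref{eq:agree} shows that $x_{JK}$
coincides with $x_l$ on $[0,\tau_l']$. The length of $x_{JK}$ on $[0,1]$
is at least $JKa/2=J\sqrt K/2$.
\end{proof}

The logarithm comes from locality alone. The factor $1/\eps$ survives
full information, strict feasibility, and any degree of smoothness in
time.
\begin{theorem}\label{thm:offline}
Under Assumptions~\ref{ass:convex}--\ref{ass:drift}, some
$\eps$-accurate curve has speed at most $4M/\eps$. Conversely, for
$\eps\leq1/100$ there is a problem with $M=F=4$ and $\delta=1/4$ on
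which every $\eps$-accurate curve has
$\int_0^1\norm{\dot x}dt\geq1/(100\eps)$. Its objective is linear, and
its constraints other than $g_1$ are affine in each of $x$ and $t$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Let $h:=\eps/(2M)$. Let $z_j$ minimize $f(jh,\cdot)$ on the unit ball
subject to $g_i(jh,\cdot)\leq Mh$. If $|t-jh|\leq h$, then
$g_i(t,z_j)\leq\eps$. An optimizer $y$ at time $t$ satisfies the
constraints that define $z_j$, so $f(jh,z_j)\leq f(jh,y)$. Therefore
$f(t,z_j)-f(t,y)\leq Mh\norm{z_j-y}\leq\eps$. By convexity, the linear
interpolant of the $z_j$ is $\eps$-accurate. Its speed is at most $2/h$.

\emph{Lower bound.}
Now let $h:=20\eps$, $J:=\lfloor1/h\rfloor$, and
$x=(u,y)\in\R^J\times\R$. Minimize $y$ subject to $g_1\leq0$ and, for
$l=1,\ldots,J$,
\begin{equation}\label{eq:linear}
 (t-lh)\sum_{i\neq l}\frac{u_i}{l-i}+h(1-u_l)-y\leq0 .
\end{equation}
The point $(0,1/2)$ has margin at least $1/4$, and
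$\sum_{i\neq l}(l-i)^{-2}<4$ gives $M=4$. At $t=jh$, the $j$th
coordinate vector $u$ with $y=0$ satisfies every inequality
\eqref{eq:linear} with equality. Thus $f^\star(jh)\leq0$.

At that time an accurate curve has $y\leq\eps$ and
$h(1-u_j)\leq2\eps$, so $u_j\geq0.9$. Since $\norm u^2\leq1+\eps$, every
other coordinate of $u$ is at most $0.5$. The curve moves at least $0.4$
between consecutive times $jh$, and $0.4(J-1)\geq1/(100\eps)$.
\end{proof}

\section{Primal effort for structured programs}\label{sec:effort}
Example \eqref{eq:linear} forces effort of order $\eps^{-2}$. Its
constraint gradients rotate, and its size grows with $1/\eps$. Removing
either feature lowers the exponent to one.
\begin{theorem}\label{thm:effort}
Let Assumptions~\ref{ass:convex}--\ref{ass:drift} hold, and run
\eqref{eq:controller} from an admissible state with
$\rho\equiv\eps\leq1$ and $k=k_\eps$. Let $V$ be as in the proof of
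Theorem~\ref{thm:main}.
\begin{enumerate}
\item Suppose that $\partial_t\nabla g_i=0$ for all $i$, and that
$|\partial_tf|$, $|\partial_t^2f|$, and $|\partial_t^2g_i|$ are at most
$M$ on $[0,\infty)\times\mathcal B$. Then
\[
 E_x(T)\leq\frac2\eps\Big[V(0)
 +M\Big(5+\frac{4F}{\delta+\eps}\Big)(T+2)\Big].
\]
\item Suppose that $f=f^0(p(t),x)$ and $g_i=g_i^0(p(t),x)$, where
$f^0,g_i^0$ are real analytic on $\R^q\times\R^n$ and $g_1^0=g_1$. Let
$p\in C^3$ be bounded together with its first three derivatives. There
is a constant $C$, independent of $\eps$, such that for each $\eps$, all
sufficiently small $c$, and all $T\geq0$,
\[
 E_x(T)\leq\frac{8V(0)+C(1+T)\sqrt{k_\eps}}{\eps}.
\]
\end{enumerate}
\end{theorem}
Item~2 covers linear and convex quadratic data whose coefficients are
arbitrary signals of the stated regularity. Its proof uses two published
facts. First, the structure $\R_{\rm an,exp}$, generated by restricted
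analytic functions and the exponential, is o-minimal \cite{dries}.
Second, in an o-minimal structure, each member of a definable family of
subsets of $\R^d$ is a union of a uniformly bounded number of
$A$-quasiconvex pieces, where $A$ depends only on $d$
\cite[Sec.~1]{kurdyka}. A piece is $A$-quasiconvex if any two of its
points are joined within it by an arc of length at most $A$ times their
distance. Replacing a smooth signal by Taylor polynomials in order to
apply such facts is Yomdin's method \cite{yomdin}.

\begin{proof}
\emph{Time-independent constraint gradients.}
In item~1, $b=\partial_t\nabla f$, and $d_i=\partial_tg_i$ does not
depend on $x$. Set $W:=V+\partial_tf-\sum_i\lambda_i\partial_tg_i$.
Since $\dot V=-\dot x^\top\dot r$, identity \eqref{eq:identity} gives
\[
 \dot W\leq-\dot x^\top H\dot x+\partial_t^2f
 -\sum_i\lambda_i\partial_t^2g_i
 \leq-\tfrac\eps2\norm{\dot x}^2+MN .
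\]
Integrate, using $V\geq0$, $|W-V|\leq MN$, and \eqref{eq:N}.

\emph{The regularized solution map.}
For item~2, let $P$ be the set of parameters $p$, of norm at most
$\sup_t\norm{p(t)}$, for which the data are convex on $\mathcal B$ and
have margin $\delta$. It is compact and definable, and it contains the
signal. For $p\in P$, the map $r(p,\cdot)$ is the gradient of
\[
 \tilde f+\frac\eps2\sum_i\int_0^{\xi_i}\psi(\xi)\,d\xi
\]
on the nonempty bounded convex set where all $\xi_i<1$. This function is
$\eps/2$-strongly convex and diverges at the boundary. Hence
$r(p,\cdot)$ has a unique zero $Z(p)\in\mathcal B$.

Since $k\geq3$, the map $r$ is $C^2$. By the implicit function theorem,
$Z$ is locally the restriction to $P$ of a $C^2$ map with Jacobian
$\Gamma:=-(\partial_xr)^{-1}\partial_pr$. Apply \eqref{eq:key} with a
unit parameter direction in place of time and its image under $\Gamma$
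in place of $\dot x$. Then $\dot r=0$, and the constants $M,F$ can be
taken uniform on $P\times\mathcal B$. Remark~\ref{rem:tuning} gives, for
$z(t):=Z(p(t))$,
\[
 \norm\Gamma\leq L,\qquad\norm{\dot z}\leq L,\qquad
 L:=C\sqrt{k_\eps}/\eps .
\]
Here and below $C$ may increase, but it does not depend on $\eps$. The
maps $Z$ and $\Gamma$ are definable in $\R_{\rm an,exp}$, jointly in
$(p,\eps,k)$.

\emph{Time spent at each speed.}
Fix a coordinate $Z_j$, with gradient $\Gamma_j$, and a number
$\sigma\in\{1,\frac12,\frac14,\ldots\}$. Let
\[
 \mathcal T_\sigma:=\{t:\sigma L/2<|\dot z_j(t)|\leq\sigma L\}.
\]
Since the third derivative of $p$ is bounded, $[0,T]$ is covered by at
most $C(1+T)\sigma^{-1/2}$ intervals $I$ with the following property. On
$I$ we have $p=\hat p+\chi$, where $\hat p$ is a quadratic polynomial
and $\norm{\dot\chi}\leq\sigma/16$.

Fix such an interval. Let $\mathcal D\subset\R^{1+q}$ consist of the
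pairs $w=(\tau,\chi)$ with $\tau/\sigma\in I$ and
$\hat p(\tau/\sigma)+\chi\in P$. On $\mathcal D$, set
\[
 Q(w):=Z_j\big(\hat p(\tau/\sigma)+\chi\big)/L .
\]
Then $|Q|\leq2/L$, and the gradient of $Q$ is
\[
 G=(G_\tau,G_\chi):=
 \big(\Gamma_j^\top\dot{\hat p}/(\sigma L),\ \Gamma_j/L\big).
\]
Put $w(t):=(\sigma t,\chi(t))$. For $t\in\mathcal T_\sigma\cap I$, the
vector $G(w(t))$ belongs to the fixed compact set
\[
 \mathcal G:=\big\{\tfrac7{16}\leq|G_\tau|\leq\tfrac{17}{16},\
 \norm{G_\chi}\leq1\big\}.
\]
Cover $\mathcal G$ by finitely many balls of radius $1/(16A)$ with
centers $\bar G\in\mathcal G$. Their preimages under $G$ belong to one
definable family, with parameters $\eps,k,L,\sigma,I,\hat p,\bar G$.
Together they therefore split into at most $C$ pieces that are
$A$-quasiconvex.

Suppose that $t,t'\in I$ and that $w(t),w(t')$ lie in one piece. Denote
increments by $\Delta$. Integrating $G-\bar G$ along a joining arc gives
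\[
 |\Delta Q-\bar G^\top\Delta w|\leq\norm{\Delta w}/16
 \leq\sigma|\Delta t|/8 .
\]
Also
$|\bar G^\top\Delta w|\geq(\frac7{16}-\frac1{16})\sigma|\Delta t|$.
Hence $\sigma|\Delta t|/4\leq|\Delta Q|\leq4/L$. It follows that
$\mathcal T_\sigma\cap I$ has measure at most $C/(\sigma L)$. Summing
over the intervals,
\[
 \int_{\mathcal T_\sigma\cap[0,T]}\dot z_j^2\,dt
 \leq C(1+T)L\sqrt\sigma .
\]
Summation over $\sigma$ and $j$ yields
\begin{equation}\label{eq:path}
 \int_0^T\norm{\dot z}^2dt\leq C(1+T)L .
\end{equation}

\emph{Transfer to the feedback.}
Fix $\eps$. By \eqref{eq:N}, the pairs $(p,x)$ with $p\in P$, all
$\xi_i<1$, and $\norm r\leq3\eps/4$ form a compact set. Thus $\dot z$
and $\ddot z$ are bounded, and the derivatives of $r$ are uniformly
continuous on this set. Strong convexity gives
$\norm{x-z}\leq2\norm r/\eps\leq2c$. Write
\[
 \dot r=\partial_xr\,(\dot x-\dot z)+\omega,\qquad
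 \omega:=\partial_xr\,\dot z+\partial_pr\,\dot p .
\]
The term $\omega$ vanishes at $x=z$, so it tends to zero with $c$,
uniformly in time. Since $\partial_xr\succeq\frac\eps2I$,
\begin{align*}
 \frac{d}{dt}(V+\dot z^\top r)
 &=-(\dot x-\dot z)^\top\dot r+\ddot z^\top r\\
 &\leq-\tfrac\eps4\norm{\dot x-\dot z}^2
 +\norm\omega^2/\eps+\ddot z^\top r .
\end{align*}
Because $\norm r<c\eps$, integration gives, for small $c$ and all $T$,
\[
 \int_0^T\norm{\dot x-\dot z}^2dt\leq4V(0)/\eps+1+T .
\]
Combining this with \eqref{eq:path} proves item~2.
\end{proof}

\section{Examples and comparison}\label{sec:examples}
\subsection{A discontinuous optimal value}
Let $n=1$, $f=-x$, and $g_2=x\sin^2t$. The optimizer is $1$ when $t$ is
a multiple of $\pi$ and is $0$ at all other times. No continuous curve
can stay close to it, or keep $|f-f^\star|$ small. This is why
\eqref{eq:spec} is one-sided. Theorem~\ref{thm:main} applies with
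$\delta=0$, and \eqref{eq:controller} meets \eqref{eq:spec} through
every jump.

\subsection{A price that changes sign}
Let $n=m=1$, $f=x\sin t$, and $\eps<1/2$, so that $f^\star=-|\sin t|$.
An $\eps$-accurate curve has $x\geq1/2$ when $\sin t=-2\eps$, and
$x\leq-1/2$ when $\sin t=2\eps$. Near each positive multiple of $\pi$ it
covers a unit distance in time $2\arcsin(2\eps)\leq2\pi\eps$. Its peak
speed and its effort on that interval are both at least $1/(2\pi\eps)$.
This problem satisfies both items of Theorem~\ref{thm:effort} with
$\delta=1$, so their order $1/\eps$ cannot be lowered.
Table~\ref{tab:orders} collects the matching bounds.

\begin{table}[t]
 \caption{Optimal worst-case orders at accuracy $\eps$, with $U$ as in
 Theorem~\ref{thm:lower}. In the last row, $m$ and $\delta>0$ are
 fixed.}
 \label{tab:orders}
 \centering\footnotesize
 \begin{tabular}{lcc}
 \hline
 Setting & Peak speed & Effort\\
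 \hline
 Local information (Theorem~\ref{thm:lower}) & $U$ & $U^2$\\
 Full information (Theorem~\ref{thm:offline})
   & $\eps^{-1}$ & $\eps^{-2}$\\
 Structured data (Theorem~\ref{thm:effort})
   & $\eps^{-1}$ & $\eps^{-1}$\\
 \hline
 \end{tabular}
\end{table}

\section{Conclusion}
Convexity and feasibility suffice for prescribed performance in smooth,
bounded, time-varying programs, and an explicit first-order feedback
achieves it at the optimal order of speed. The guarantees assume exact
evaluations in continuous time, and the lower bound for local
information concerns deterministic algorithms. For a fixed analytic
family without a Slater margin, a factor $\sqrt{\log(1/\eps)}$ remains
between the upper and lower bounds on effort.

\end{document}
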